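\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\LCP}{\mathrm{LCP}}
\newcommand{\TCP}{\mathrm{TCP}}
\newcommand{\rank}{\mathop{\mathrm{rank}}}
\newcommand{\Sym}{\mathop{\mathrm{Sym}}}
\newcommand{\hG}{\widehat{G}}

\begin{document}
\begin{center}
{\large The Rank Threshold for Recognizing $\Q$-tensors}
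\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A tensor is a $\Q$-tensor when its complementarity problem is solvable for
every vector $\bq$. For matrices and symmetric tensors of rank one, this is
known to be equivalent to positivity. In this paper, we determine how far an
efficient criterion can extend in the rank. For every fixed order $m\ge2$,
the $\Q$-property is decidable in polynomial time in rank at most two, and it
is coNP-hard in rank three. For matrices, we give an explicit criterion in
rank two, which involves only six indices at a time, and we show that the
problem is coNP-complete in rank three. We also prove that it is strongly
coNP-hard for symmetric tensors of bounded symmetric rank, in every order.
\end{abstract}

\section{Introduction}
Let $\M$ be a real $n\times n$ matrix and let $\bq\in\R^n$. The linear
complementarity problem $\LCP(\M,\bq)$ asks for a vector $\bx$ with
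$$\bx\ge\bz,\qquad \bw=\M\bx+\bq\ge\bz,\qquad \bx^T\bw=0.$$
When there is a solution for every $\bq$, one calls $\M$ a $\Q$-matrix
\cite{CPS}. Finding a usable test for this property is an old problem.
General recognition algorithms, which do not run in polynomial time, were
given by Naiman and Stone \cite{NS} and by De Loera and Morris \cite{DM}.
Explicit characterizations are available for $n\le3$; see \cite{GK,PGS}.

For a tensor $\A=(a_{i_1\dots i_m})$ of order $m$ and dimension $n$, the
tensor complementarity problem $\TCP(\A,\bq)$ asks for $\bu\ge\bz$ with
$\bw=\A\bu^{m-1}+\bq\ge\bz$ and $\bu^T\bw=0$, where
$$(\A\bu^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}u_{i_2}\cdots u_{i_m}.$$
Following Song and Qi \cite{SQ}, $\A$ is a $\Q$-tensor if this problem is
solvable for every $\bq$.

One line of work looks for criteria in low rank, with no bound on the
dimension. Sivakumar, Sushmitha and Tsatsomeros \cite{SST} proved that a rank
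one matrix is a $\Q$-matrix exactly when it is positive. Sharma and Palpandi
\cite{SP} obtained the same criterion for rank one symmetric tensors. They
also began the study of rank two, showing that a symmetric $\Q$-tensor of
dimension two and symmetric rank two is an $\mathrm R_0$-tensor. More
recently, Pratihar, Gowda and Sivakumar \cite{PGS} carried the rank one
criterion over to Euclidean Jordan algebras. These results raise the question
of whether every fixed rank has an efficiently checkable criterion. The
coNP-completeness results of Coxson \cite{Cox} and Tseng \cite{Tse} do not
answer it, since they concern other matrix classes and unbounded rank.

We show that, unless $\mathrm P=\mathrm{NP}$, rank two is the last rank with
such a criterion. For every fixed order $m\ge2$, we prove the following.
\begin{enumerate}
\item[(i)] $\Q$-tensors of rank at most two can be recognized in polynomial
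time (Theorem \ref{two}). For matrices the criterion is a short list of
inequalities between angles (Theorem \ref{angles}).
\item[(ii)] Recognizing $\Q$-tensors of rank three is coNP-hard, and it is
coNP-complete for matrices (Theorem \ref{three}).
\item[(iii)] Recognizing symmetric $\Q$-tensors of symmetric rank at most
$20(m+1)$ is strongly coNP-hard (Theorem \ref{sym}).
\end{enumerate}
Section 2 collects the notation and tools. The three results are proved in
Subsections 3.1, 3.2 and 3.3, and Section 4 lists the questions that remain.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $\R_+=[0,\infty)$. The support of a vector
is the set of its non-zero positions. The rank $\rank(\A)$ is the least number
of outer products $\bx^{(1)}\otimes\dots\otimes\bx^{(m)}$ with sum $\A$. For a
symmetric tensor, $\Sym(\A)$ is the least number of powers $\bx^{\otimes m}$
of which $\A$ is a real linear combination. Row $i$ of $\A$ consists of the
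entries $a_{ii_2\dots i_m}$. Multiplying a row by a positive number preserves
the $\Q$-property. A tensor is $\mathrm R_0$ if $\bz$ is the only solution of
$\TCP(\A,\bz)$.

In statements about complexity, $m$ is fixed and the input is the list of
entries, which are rational. We use two NP-complete problems \cite{GJ}.
\textsc{Partition} asks whether given positive integers satisfy
$\sum\pm a_j=0$ for some choice of signs. \textsc{Exact Cover by 3-Sets} asks
whether a given family of three-element subsets of $[k]$ contains a partition
of $[k]$.

The ``if'' part of the next lemma is due to Huang, Suo and Wang
\cite[Theorem 2.2]{HSW}.

\begin{lemma}\label{equal}
Suppose that rows $i\ne j$ of $\A$ are equal. Then $\A$ is a $\Q$-tensor if
and only if the principal subtensors obtained by deleting $i$ and by deleting
$j$ are both $\Q$-tensors.
\end{lemma}
\begin{proof}
If $q_i\ge q_j$, a solution of the problem without $i$ extends by $u_i=0$. If
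$q_i>q_j$, every solution of the full problem has $w_i>0$, and hence $u_i=0$.
The same statements hold with $i$ and $j$ exchanged.
\end{proof}

\subsection{Complementary cones and degree}
For $S\subseteq[n]$, let $\mathbf C_S$ have the columns of $-\M$ in the
positions $S$ and those of the identity elsewhere. The vectors $\bq$ for which
$\LCP(\M,\bq)$ is solvable form the closed set $\bigcup_S\mathbf C_S\R^n_+$.
The cones with singular $\mathbf C_S$ are nowhere dense. This gives the
following fact.

\begin{lemma}\label{cert}
$\M$ is not a $\Q$-matrix if and only if one can choose a row $\mathbf r_S$ of
$\mathbf C_S^{-1}$, for every non-singular $\mathbf C_S$, so that the
inequalities $\mathbf r_S\bq<0$ have a common solution. Hence, for matrices of
bounded rank, the $\Q$-property is in \textup{coNP}.
\end{lemma}

For the last assertion, note that $\mathbf C_S$ is singular when
$|S|>\rank(\M)$. So there are polynomially many rows to choose, and the choice
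can be checked by linear programming.

The next lemma turns ``sufficiently small'' parameters into numbers of
polynomial bit length. The norm of a polynomial is the sum of the absolute
values of its coefficients.

\begin{lemma}\label{small}
Let the entries of the $n\times n$ matrix $\M(\delta,\eta)$ be integer
polynomials of degree at most $d$ and norm at most $K$, where $K\ge1$. Put
$D=dn^2$ and $B=n!(n!K^n)^n$. In the region $0<\delta\le1/(2B)$,
$0<\eta\le\delta^{D+1}$, either every $\M(\delta,\eta)$ is a $\Q$-matrix or
none is.
\end{lemma}
\begin{proof}
By Gordan's theorem, a system as in Lemma \ref{cert} is solvable exactly when
its rows have no non-trivial non-negative dependence. By Cramer's rule, the
signs of the minimal dependences are determined by the signs of minors. So the
$\Q$-property depends only on the signs of the $\det\mathbf C_S$ and of the
minors of the matrix formed by stacking all the adjugates of the
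$\mathbf C_S$. These are integer polynomials of degree at most $D$ and norm at
most $B$. In a non-zero such polynomial, take the term with the least power of
$\eta$ and, subject to this, the least power of $\delta$. In our region every
other monomial is at most $\delta$ times its monomial. This term therefore
determines the sign.
\end{proof}

If $\LCP(\M,\bq)$ has a bounded solution set, let $\deg(\M,\bq)$ be the
Brouwer degree at $\bz$ of $\bx\mapsto\min(\bx,\M\bx+\bq)$ on a large ball.
Call a solution with support $S$ \emph{regular} if $\bx+\bw>\bz$ and
$\det\M_{SS}\ne0$. Its \emph{index} is the sign of $\det\M_{SS}$. We use two
standard facts \cite[Section 2.1]{FP}, \cite{Gow}.
\begin{enumerate}
\item[(D1)] The degree is constant along a path of vectors $\bq$ whose
solution sets are uniformly bounded.
\item[(D2)] If all solutions are regular, the degree is the sum of their
indices. In particular, it is zero if there is no solution.
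\end{enumerate}

\section{Main Results}
In Subsections 3.1 and 3.2 we put $\bg=-\bq$, and we call $\bg$
\emph{unsolvable} if the corresponding problem has no solution.

\subsection{Tensors with $\rank(\A)\le2$}
Let $\rank(\A)\le2$. The rows of $\A$ span a space of dimension at most two.
Gaussian elimination therefore gives
$(\A\bu^{m-1})_i=\mathbf a_i^TF(\bu)$ with $\mathbf a_i,F(\bu)\in\R^2$. If no
vector has a positive inner product with all the $\mathbf a_i$, then
$\bg=(1,\dots,1)$ is unsolvable. Otherwise we scale the rows and change
coordinates in $\R^2$ so that $\mathbf a_i=(1,t_i)$. If the $t_i$ are all
equal, Lemma \ref{equal} shows that $\A$ is a $\Q$-tensor exactly when its
diagonal is positive. In the remaining case we reach, in polynomial time, the
\emph{normal form}
$$(\A\bu^{m-1})_i=L_{\bu}(t_i),\qquad \min_it_i=0,\qquad\max_it_i=1,$$
where $L_{\bu}$ is an affine function of one variable. Let $b_i$ be $L_{\bu}$
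for the $i$th unit vector, and let $\Gamma_{ij}$ be the cone of all $L_{\bu}$
with $\bu\ge\bz$ supported in $\{i,j\}$.

\begin{definition}
A \emph{chain} is a sequence $i_0,\dots,i_p$ with
$0=t_{i_0}<\dots<t_{i_p}=1$. An \emph{obstruction} is a chain together with
affine functions $\ell_1,\dots,\ell_p$ such that
\begin{enumerate}
\item[(a)] the slopes of the $\ell_a$ strictly decrease,
$\ell_a(t_{i_a})=\ell_{a+1}(t_{i_a})$ for $0<a<p$, and $\min_a\ell_a$ is
positive somewhere on $[0,1]$;
\item[(b)] $\ell_a\notin\Gamma_{i_{a-1}i_a}$ for $1\le a\le p$;
\item[(c)] $E_a\cap\R_+b_{i_a}=\emptyset$ for $0\le a\le p$, where
$E_0=\ell_1+\R_+t$, $E_p=\ell_p+\R_+(1-t)$, and $E_a$ is the segment
$[\ell_a,\ell_{a+1}]$ for $0<a<p$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{two}
A tensor in normal form is a $\Q$-tensor if and only if it has no obstruction.
For each fixed order, $\Q$-tensors of rank at most two can be recognized in
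polynomial time.
\end{theorem}
\begin{proof}
A vector $\bu\ge\bz$ is a solution exactly when $L_{\bu}(t_i)\ge g_i$ for all
$i$, with equality on its support.

Let $\bg$ be unsolvable. Take the least concave majorant of the points
$(t_i,g_i)$. Choose one index at each of its vertices, including its ends, and
let the $\ell_a$ be its affine pieces. It is positive somewhere, since $\bz$
is not a solution. The set $E_a$ consists of its affine majorants that touch
it at $t_{i_a}$. A failure of (b) or (c) would thus give a solution.

Conversely, given an obstruction, put $H=\min_a\ell_a$. Choose $g_i=H(t_i)$ on
the chain and $g_i<H(t_i)$ elsewhere. A solution is non-zero by (a). Its
support is one index of the chain or two consecutive ones, and these cases are
excluded by (c) and (b).

We now search for an obstruction. By (b), each $\ell_a$ is non-zero, and so
spans an open ray $\rho_a$ in the plane of affine functions. Condition (b),
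the cases $a=0,p$ of (c), and positivity of $\ell_a$ at $t_{i_{a-1}}$ or
$t_{i_a}$ each depend on a single ray. For $0<a<p$ and $j=i_a$, the rays
$\rho_a,\rho_{a+1}$ have representatives satisfying (a) and (c) at $j$ in
exactly two cases:
\begin{itemize}
\item they lie on the same side of the line $\ell(t_j)=0$, in the strict order
that makes the slope decrease, and $b_j$ is not a non-zero vector of the
closed sector between them;
\item they coincide, lie on that line, and do not contain $b_j$.
\end{itemize}
Representatives can be rescaled successively from left to right, so these
local conditions are also sufficient.

Call a ray \emph{critical} if it contains some $\pm b_j$ or $\pm(t-t_j)$, or
if it is a boundary ray of some $\Gamma_{ij}$. Each $\Gamma_{ij}$ is defined by
a formula of bounded length and degree in a bounded number of variables. It
thus has boundedly many boundary rays, which can be computed and compared in
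polynomial time \cite{BPR}. All the above conditions are invariant under
orientation-preserving homeomorphisms of the circle of rays that fix the
critical rays. Choose $n$ sample rays in each arc between consecutive critical
rays. As $p<n$, we may suppose that every $\rho_a$ is a critical or a sample
ray.

The search is now a reachability problem in a directed graph of polynomial
size. Its vertices are the triples $(i_{a-1},i_a,\rho_a)$, each with one bit
recording whether a positive value has occurred so far.
\end{proof}

For matrices the criterion can be made explicit. Identify an affine function
$\ell$ with the point $(\ell(1),\ell(0))$ of the plane. Then $t$ has argument
$0$ and $1-t$ has argument $\pi/2$. The point $b_j$ consists of the entries of
column $j$ in two extreme rows.

\begin{theorem}\label{angles}
A matrix in normal form fails to be a $\Q$-matrix if and only if it has a zero
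column, or there are a chain $i_0,\dots,i_p$ and real arguments $\psi_a$ of the
points $b_{i_a}$ such that
\begin{equation}\label{psi}
0\le\psi_0\le2\pi,\qquad|\psi_a-\psi_{a-1}|\le\pi\quad(1\le a\le p),\qquad
\frac\pi2\le\psi_p\le\frac{5\pi}2 .
\end{equation}
One can always take $p\le5$.
\end{theorem}
\begin{proof}
If column $j$ is zero, choose the other components of $\bq$ so that the
problem without $j$ has finitely many solutions. A sufficiently negative $q_j$
excludes them all. Assume from now on that no column is zero.

Given an obstruction, the $E_a$ form the boundary of the convex set of affine
majorants of $\min_a\ell_a$ on $[0,1]$. This set misses the origin, and its
recession cone is the first quadrant. The argument therefore has a continuous
branch $\theta$ on it that tends to $0$ along $E_0$ and to $\pi/2$ along $E_p$.
By (c), we can choose $\psi_a$ with $\theta<\psi_a<\theta+2\pi$ on $E_a$. This
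gives the bounds on $\psi_0$ and $\psi_p$. If $|\psi_a-\psi_{a-1}|>\pi$, then
$\ell_a$ lies in the cone spanned by $b_{i_{a-1}}$ and $b_{i_a}$, contrary to
(b).

Conversely, take a shortest chain satisfying (\ref{psi}). Then
$|\psi_{a+2}-\psi_a|>\pi$ for all $a$, so the $\psi_a$ are monotone. Since
$|\psi_p-\psi_0|\le5\pi/2$, we get $p\le5$. Say that $\theta$ is \emph{good for
$a$} if $\theta<\psi_a<\theta+2\pi$. Conditions (b) and (c) hold if the
$\ell_a$ have arguments $\theta_a\in(-\pi/2,\pi)$ that differ by less than
$\pi$, such that $\theta_a$ is good for $a-1$ and $a$ and is not congruent
modulo $\pi$ to any $\psi_b$. These requirements are open. So it is enough to
meet them with weakly decreasing slopes, and then perturb.

If $|\psi_p-\psi_0|<2\pi$, the interval $(\max\psi_a-2\pi,\min\psi_a)$ meets
$(-\pi/2,\pi)$. Take all the $\ell_a$ equal, with a generic argument in the
intersection. This function is positive at $0$ or at $1$.

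Otherwise $0\le\psi_0\le\psi_p-2\pi\le\pi/2$, and
$\psi_c\in(\pi/2,3\pi/2]$ for some $0<c<p$. For small generic $\varepsilon>0$,
the angle $\psi_0-\varepsilon$ is good for all $a\le c$, and the larger angle
$\psi_p-2\pi+\varepsilon$ is good for all $a\ge c$. Affine functions with these
two arguments are positive at $t_{i_c}$. Scale them to agree there; the first
then has the larger slope. Use the first for $\ell_1,\dots,\ell_c$ and the
second for the rest.
\end{proof}

\begin{corollary}
A matrix in normal form is a $\Q$-matrix if and only if every principal
submatrix of order at most six that contains an index with $t_i=0$ and an
index with $t_i=1$ is a $\Q$-matrix.
\end{corollary}

\begin{example}
The number six cannot be lowered. Take $t_i=i/5$ for $0\le i\le5$, and let the
$b_i$ have arguments $(1,3,19,21,37,39)\pi/16$. The full chain satisfies
(\ref{psi}). On any shorter chain, the first two conditions of (\ref{psi})
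force $\psi_p\le7\pi/16$.
\end{example}

\subsection{Tensors with $\rank(\A)=3$}
We construct a matrix of rank three whose $\Q$-property tests whether a long
product is close to $1$. A degree count forces an unsolvable vector to be
essentially a concave sequence. Blocks of three indices then prescribe the
ratios of its successive terms, while its first and last terms are forced to
be nearly equal.

Fix $k\ge1$, $\gamma>0$ and numbers
$$\tfrac14=\beta_0\ge\beta_1\ge\dots\ge\beta_k\ge\beta_{k+1}=\beta_{k+2}=-\tfrac14 .$$
Put
$$B_j(t)=1+\beta_jt,\qquad\tau_j=-1+\frac{2j}k,\qquad
\Pi=\prod_{j=1}^k\frac{B_j(\tau_j)}{B_j(\tau_{j-1})},\qquad N=3k+9.$$
The matrix depends on two positive parameters. Throughout, $\delta$ is
sufficiently small in terms of the above data, and $\eta$ is sufficiently small
in terms of the data and $\delta$. Neither threshold depends on $\bg$.

The indices are $*,0,1,\dots,N+1$. For $0\le j\le k+2$, \emph{block $j$}
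consists of $3j+1,3j+2,3j+3$. Define increasing nodes by $t_0=-4$, $t_{N+1}=4$
and
\begin{align*}
(t_1,t_2,t_3)&=(-1-4\delta,\,-1-3\delta,\,-1-2\delta),\\
(t_{3j+1},t_{3j+2},t_{3j+3})&=(\tau_{j-1}-\delta,\ \tau_{j-1},\ \tau_j-2\delta)
\qquad(1\le j\le k),\\
(t_{N-5},\dots,t_N)&=(1-\delta,\,1,\,1+\delta,\,1+2\delta,\,1+3\delta,\,1+4\delta).
\end{align*}
Put $\varphi_0=\varphi_{N+1}=1$ and $\varphi_i=\eta t_i^2$ for $i\in[N]$.
Attach an affine function $b_i$ and a weight $c_i$ to each index other than
$*$:
$$\begin{array}{c|ccccc}
i&0&3j+1&3j+2&3j+3&N+1\\ \hline
b_i(t)&3+t&t-2&B_j(t)&-t-2&3-t\\
c_i&2&1/\delta&0&1/\delta&2
\end{array}$$
There are two exceptions to this table. For $i=5$ and $i=N-4$, whose nodes are
$-1$ and $1$, we take $c_i=b_i(t_i)/(1+\gamma)$. The matrix $\M$ is defined by
\begin{equation}\label{M}
(\M\bx)_*=h,\quad(\M\bx)_i=\varphi_ih+\ell(t_i),\quad\text{where}\quad
h=\sum_{i=0}^{N+1}c_ix_i-x_*,\quad\ell=\sum_{i=0}^{N+1}x_ib_i .
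\end{equation}

Write $y=(h,\ell)$, $U_*(y)=h$ and $U_i(y)=\varphi_ih+\ell(t_i)$. Then
$M_{ij}=U_i(v_j)$ with $v_*=(-1,0)$ and $v_j=(c_j,b_j)$, so $\rank(\M)\le3$.
The principal submatrix on $\{*,0,N+1\}$ is non-singular and does not depend
on the parameters. Hence $\rank(\M)=3$.

The points $(t_i,\varphi_i)$ form a strictly convex sequence. So the $U_i$ span
the extreme rays of a pointed cone, in the cyclic order $*,0,\dots,N+1$. Call
two indices \emph{neighbours} if they are consecutive in this order. The
principal submatrices on $\{*,0\}$ and $\{0,1\}$ are
\begin{equation}\label{ends}
\begin{bmatrix}-1&2\\-1&1\end{bmatrix},\qquad
\begin{bmatrix}1&1/\delta-6\\2-4\delta+2\varphi_1&-3-4\delta+\varphi_1/\delta\end{bmatrix},
\end{equation}
and the same matrices occur on $\{*,N+1\}$ and $\{N+1,N\}$. Their principal
minors are non-zero. The same holds for neighbours in $[N]$, as one sees at
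$\eta=0$: there $b_i(t_i)\ne0$, and $b_i,b_{i+1}$ are linearly independent.

Put $\lambda(0)=2$, $\lambda(N+1)=N-1$ and $\lambda(i)=i$ for $i\in[N]$. The
\emph{colour} of $i$ is $\lambda(i)$ modulo $3$. The functions of colour $2$
are positive at $\pm2$, and the others are $t-2$ and $-t-2$. Evaluation at
$\pm2$ shows that a non-trivial relation $\sum x_ib_i=0$ with $x_i\ge0$ uses
all three colours. A \emph{rainbow triple}, that is, one index of each colour,
has exactly one relation up to scale. Its coefficients can be taken positive,
and then $\sum c_ix_i>0$. So the three vectors $v_i$ are independent, and
$y^\circ=(1,0)$ lies in the interior of their cone.

Given $\bg$, put $G_i=g_i-g_*\varphi_i$. Let $\hG$ be the least concave
majorant of the points $(t_i,G_i)$, and let $0=i_0<\dots<i_p=N+1$ be the
indices of its vertices. Call $\bg$ \emph{generic} if $g_*\ne0$ and no $y$
satisfies four of the equations $U_i(y)=g_i$. Generic vectors are dense. The
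last step of the next proof is the familiar oriented count behind Sperner's
lemma.

\begin{lemma}\label{degree}
For generic $\bg$, the solution set of $\LCP(\M,-\bg)$ is bounded and
\begin{equation}\label{deg}
\deg(\M,-\bg)=\pm\sum_{a=1}^p\Bigl\langle\frac{\lambda(i_a)-\lambda(i_{a-1})}3\Bigr\rangle,
\end{equation}
where $\langle\cdot\rangle$ denotes the nearest integer.
\end{lemma}
\begin{proof}
The polyhedron $P=\{y:U_i(y)\ge g_i\text{ for all }i\}$ is simple. Its normal
fan shows that the triples of constraints tight at its vertices form a
triangulation $T$ of the polygon $*,0,\dots,N+1$. The triangles containing $*$
are the $\{*,i_{a-1},i_a\}$. The others triangulate the polygons
$i_{a-1},i_{a-1}+1,\dots,i_a$.

Let $d_i=U_i(y^\circ)$. Replacing $\bg$ by $\bg+s\bd$, with $s\ge0$, translates
$P$ by $sy^\circ$. So all solutions of all these problems have at most three
non-zero components.

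\emph{A bound.} The problem $\LCP(\M,\bz)$ has no non-zero solution with at
most three non-zero components. Indeed, if such a solution had $y=0$, its
support would be a rainbow triple, and then $h>0$. If $y\ne0$, the numbers
$U_i(y)\ge0$ vanish only within a pair of neighbours, where the principal
minors are non-zero. Normalizing and passing to a limit, we conclude that the
solutions for $\bg+s\bd$ satisfy $\|\bx\|\le C(1+s)$, with $C$ independent of
$s$. By (D1), we may compute the degree for large $s$.

\emph{Solutions for large $s$.} Consider a sequence of solutions with
$s\to\infty$, with fixed support $S$, and with $\bx/s\to\bar\bx$. Then
$\bar\bx$ solves $\LCP(\M,-\bd)$. Let $\bar y$ correspond to $\bar\bx$.

If $\bar y=y^\circ$, then $S$ is a rainbow triple, and it belongs to $T$.
Conversely, every rainbow triangle of $T$ supports exactly one solution for
large $s$, since $y^\circ$ is interior to its cone. This solution is regular.

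If $\bar y\ne y^\circ$, the numbers $U_i(\bar y-y^\circ)\ge0$ vanish only
within a pair of neighbours. The support of $\bar\bx$ cannot lie in $[N]$: we
would have $\bar\bx=O(\eta)$ for fixed $\delta$, whereas row $*$ requires
$\bar h\ge1$. By (\ref{ends}), the supports $\{*\}$, $\{*,0\}$ and $\{*,N+1\}$
give $\bar x_*=-1$. The support $\{0\}$ gives $\bar x_0=1$ and
$\bar y-y^\circ=(1,3+t)$. This is a regular solution of index $+1$. On
$\{0,1\}$, solving the second system in (\ref{ends}) with right side
$(1,\varphi_1)$ gives $\bar x_0,\bar x_1>0$, and
$\bar h=1+\bar x_0+6\bar x_1>1$. Thus $U_0$ and $U_1$ vanish at
$\bar y-y^\circ$ and $U_*$ is positive there, so all the other $U_i$ are
positive too. This is a regular solution of index $-1$. The right end gives
two more solutions in the same way. Being regular, each of these four accounts
for exactly one solution for large $s$, and their indices cancel.

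\emph{The count.} The degree is therefore the sum of the signs of
$\det\M_{SS}$ over the rainbow triangles $S=\{i<j<l\}$ of $T$. We have
$$\det\M_{SS}=\det(U_i,U_j,U_l)\det(v_i,v_j,v_l).$$
The first factor has constant sign. Replacing the vector of colour $2$ by
$y^\circ$ preserves the sign of the second factor. So, up to one common sign,
the index is the orientation of the three colours.

Let $e(i,j)\in\{0,\pm1\}$ be congruent to $\lambda(j)-\lambda(i)$ modulo $3$.
The number $(e(i,j)+e(j,l)+e(l,i))/3$ is this orientation for a rainbow
triangle, and is zero for any other triangle. Sum it over a triangulation of
the polygon $i,i+1,\dots,j$. The diagonals cancel, and
$e(r,r+1)=\lambda(r+1)-\lambda(r)$. The sum is thus
$(\lambda(j)-\lambda(i)-e(i,j))/3$, which proves (\ref{deg}).
\end{proof}

The following observation is used in both propositions below. Let $\Phi$ be the
piecewise affine interpolant of the points $(t_i,\varphi_i)$. If $g_*=1$ and
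$h\ge1$, then
\begin{equation}\label{W}
W=(h-1)\Phi+\ell-\hG\ \text{ is convex},\qquad W(t_i)\le w_i,
\end{equation}
with equality whenever $i$ is a vertex of $\hG$.

\begin{proposition}\label{far}
If $|\log\Pi|>\log(1+\gamma)$, then $\M$ is a $\Q$-matrix.
\end{proposition}
\begin{proof}
Suppose not. The unsolvable vectors form an open set, so there is a generic
unsolvable $\bg$.

\emph{Step 1: $g_*>0$.} Suppose that $g_*<0$. Replace $g_*$ by a very negative
number $g_*'$, keeping the vector generic. The sequence $G_i$ becomes strictly
convex, so the only vertices of $\hG$ are $0$ and $N+1$. By (\ref{deg}), the
degree is $\pm(k+2)$. A solution with $x_*>0$ has $h=g'_*$ and support in
$\{*,0,N+1\}$. The inequality $h-x_0+7x_{N+1}\ge g_0$ forces $x_{N+1}>0$, and
similarly $x_0>0$. There is at most one such solution, and it is regular. By
(D2), there must be a solution with $x_*=0$. It has $h\ge0>g_*$, so it also
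solves the original problem, a contradiction. We scale $\bg$ so that $g_*=1$.

\emph{Step 2: concavity.} We have $\lambda(j)-\lambda(i)\ge-1$ for $i<j$, so
all terms of the sum in (\ref{deg}) are non-negative. The degree is zero, and
hence $\lambda(i_a)-\lambda(i_{a-1})\le1$ for all $a$. The sequence
$\lambda(i_a)$ runs from $2$ to $N-1$, so it takes every value between them.
Therefore $3,\dots,N-2$ are all vertices of $\hG$. A convex function that
vanishes at two consecutive nodes is non-negative at every node. Since there is
no solution, (\ref{W}) gives the following statement.
\begin{enumerate}
\item[(N)] If $\bx\ge\bz$ is supported in
$\{i,i+1\}\subseteq\{3,\dots,N-2\}$ and $w_i=w_{i+1}=0$, then $h<1$.
\end{enumerate}

\emph{Step 3: a lower bound.} Take $\bx$ supported in $\{*,0\}$, with
$(x_*,x_0)=(0,g_0)$ if $g_0\ge1/2$ and $(x_*,x_0)=(1-2g_0,1-g_0)$ otherwise.
Then $x_0\ge1/2$, $h\ge1$ and $w_0=x_*w_*=0$. As $\bx$ is not a solution,
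$w_j<0$ for some $j\ge1$. By (\ref{W}), $W(t_0)=0$ and $W(t_j)<0$, so
$W(t_1)<0$. Thus $\hG(t_1)>x_0(3+t_1)\ge1-2\delta$. The same holds at $t_N$,
and by concavity
\begin{equation}\label{lower}
\hG>1-2\delta\quad\text{on }[t_1,t_N].
\end{equation}

\emph{Step 4: one block.} Let $i=3j+2$ with $1\le j\le k+1$. By (\ref{lower}),
$\xi=g_i/M_{ii}$ is positive. Put
$$\Delta^\pm=|t_{i\pm1}-t_i|,\quad D^\pm=\xi M_{i\pm1,i}-g_{i\pm1},\quad
\kappa^\pm=\frac{M_{i\pm1,i}M_{i,i\pm1}}{M_{ii}}-M_{i\pm1,i\pm1}.$$
At $t_{i-1},t_i,t_{i+1}$, the function $(c_i\xi-1)\eta t^2+\xi B_j-\hG$ takes
the values $D^-,0,D^+$. Since $\hG$ is concave,
\begin{equation}\label{second}
\frac{D^-}{\Delta^-}+\frac{D^+}{\Delta^+}\ge(c_i\xi-1)\,\eta\,(\Delta^-+\Delta^+).
\end{equation}
At $\eta=0$ one computes $\kappa^\pm=\Delta^\pm B_j(\mp2)/B_j(t_i)$. Hence
$0<\kappa^\pm<3\Delta^\pm$ for small $\eta$.

Suppose that $D^\pm\ge0$ for one of the signs. Define a vector supported in
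$\{i,i\pm1\}$ by
$$x_{i\pm1}=D^\pm/\kappa^\pm,\qquad x_i=\xi-M_{i,i\pm1}x_{i\pm1}/M_{ii}.$$
Then $w_i=w_{i\pm1}=0$, and $x_i\ge\xi$ because $M_{i,i\pm1}<0$. So (N) gives
\begin{equation}\label{pin}
c_i\xi+\frac{D^\pm}{\delta\kappa^\pm}<1\qquad\text{whenever }D^\pm\ge0.
\end{equation}
If $c_i\xi\ge1$, then (\ref{second}) makes one of $D^\pm$ non-negative,
contrary to (\ref{pin}). Hence $0\le c_i\xi<1$. Next, (\ref{pin}) gives
$D^\pm<3\delta\Delta^\pm$ for both signs. Together with (\ref{second}), this
yields $|D^+|\le4\delta\Delta^+$. Consequently
\begin{equation}\label{slope}
\xi B_j(t_i)-\eta\le\hG(t_i)\le\xi B_j(t_i),\qquad
\hG'=\xi\beta_j+O(\delta)\ \text{ on }(t_i,t_{i+1}).
\end{equation}
Here and in Step 5, implied constants are independent of $\bg$, $\delta$ and
$\eta$.

\emph{Step 5: the product.} For $i=5$ and $i=N-4$, the inequality $c_i\xi<1$
says that $\xi B_j(t_i)<1+\gamma$. So $\hG(-1)$ and $\hG(1)$ both lie in
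$(1-2\delta,1+\gamma)$. By (\ref{slope}), the slopes of $\hG$ just to the right
of $-1$ and of $1$ are $O(1)$. By concavity, $\hG$ and its slopes are $O(1)$ on
$[-1,1]$, and hence so is every $\xi$. For $1\le j\le k$, the interval in
(\ref{slope}) is $(\tau_{j-1},\tau_j-2\delta)$. It follows that
$$\hG(\tau_j)=\frac{B_j(\tau_j)}{B_j(\tau_{j-1})}\,\hG(\tau_{j-1})+O(\delta).$$
Thus $\hG(1)=\Pi\,\hG(-1)+O(\delta)$. For small $\delta$ this contradicts the
hypothesis.
\end{proof}

\begin{proposition}\label{near}
If $|\log\Pi|<\log(1+\gamma)$, then $\M$ is not a $\Q$-matrix.
\end{proposition}
\begin{proof}
Choose $\alpha$ so that $\alpha$ and $\alpha\Pi$ lie in $(1,1+\gamma)$. Let $H$
be the continuous function with $H(-1)=\alpha$ that equals a positive multiple
$\mu_jB_j$ on each interval $[t_{3j},t_{3j+3}]$, the last piece being extended
to $t=4$. It is concave because the $\beta_j$ are non-increasing, and
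$H(\pm4)=0$. As $\delta\to0$, we have $H(t_1)\to\alpha$, while $H(1)$ and
$H(t_N)$ tend to $\alpha\Pi$. So $H(t_1),H(t_N)>1$, and $c_{3j+2}\mu_j<1$ for
all $j$. Put
$$g_*=1,\qquad g_0=g_{N+1}=\tfrac12,\qquad g_i=H(t_i)\quad(i\in[N]).$$
Then $G_i=H(t_i)-\eta t_i^2$ for $i\in[N]$, and $G_0=G_{N+1}=-1/2<-16\eta$. So
the points $(t_i,G_i)$ form a strictly concave sequence.

Suppose that $\bx$ is a solution. Then $h\ge1$. The convex function $W$ of
(\ref{W}) is non-negative and has a kink at every interior node. Hence the
support of $\bx$ lies in $\{*,i,i+1\}$ for some $i$.

Let $i=0$; the case $i=N$ is the same. We have $M_{1*},M_{11}\le0$,
$M_{10}\le2$ and $g_1>1$, so $w_1\ge0$ forces $x_0>1/2$. Then $w_0=0$, which
gives $h=x_0+6x_1+1/2>1$. Thus $x_*=0$ and $h=2x_0+x_1/\delta$. Subtracting, we
get $x_0+(1/\delta-6)x_1=1/2$, which is impossible.

Let $0<i<N$. In the rows $[N]$ the vector $\bg$ is positive, while the column
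$*$ and the columns of colours $0$ and $1$ are non-positive. So the support
contains an index $r=3j+2$. The other member $r'$ of $\{i,i+1\}$ also belongs
to block $j$. The numbers $w_r,w_{r'}$ are the values at $t_r,t_{r'}$ of
$$\eta ht^2+(x_r-\mu_j)B_j(t)+x_{r'}b_{r'}(t).$$
We have $w_r=0$, and either $x_{r'}=0$ or $w_{r'}=0$. In both cases
$|x_r-\mu_j|+x_{r'}=O(\eta h)$ for fixed $\delta$. Hence
$1\le h\le c_r\mu_j+O(\eta h)$, which is impossible for small $\eta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{three}
Deciding whether a rational matrix of rank three is a $\Q$-matrix is
\textup{coNP}-complete. For every fixed $m\ge2$, deciding whether a rational
tensor of order $m$ and rank three is a $\Q$-tensor is \textup{coNP}-hard.
\end{theorem}
\begin{proof}
Membership in coNP follows from Lemma \ref{cert}. Let $a_1,\dots,a_k$ be an
instance of \textsc{Partition}. Put $A=\sum a_j$, $\varepsilon=1/(4A^3)$ and
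$\gamma=\varepsilon/2$. For $j\in[k]$, let
$$\rho_j(\beta)=\frac{1+\beta\tau_j}{1+\beta\tau_{j-1}},\qquad
\beta_j^\circ=-\frac{\tau_{j-1}+\tau_j}8 .$$
The symmetry $t\mapsto-t$ gives $\prod_j\rho_j(\beta_j^\circ)=1$. The
$\beta_j^\circ$ are the midpoints of the $k$ equal subintervals of
$[-1/4,1/4]$, in decreasing order. On this interval $(\log\rho_j)'\ge1/k$, and
we have $\varepsilon a_j\le1/(4k^2)$. So the rational numbers $\beta_j^\pm$
defined by
$$\rho_j(\beta_j^\pm)=\rho_j(\beta_j^\circ)(1+\varepsilon a_j)^{\pm1}$$
lie within $1/(4k)$ of $\beta_j^\circ$. Every choice of signs therefore gives an
admissible sequence $\beta_1,\dots,\beta_k$. For this sequence,
$$\Bigl|\log\Pi-\varepsilon\sum\pm a_j\Bigr|\le\frac{\varepsilon^2A^2}2\le\frac\varepsilon8,
\qquad\text{while}\qquad\frac\varepsilon4<\log(1+\gamma)<\frac\varepsilon2 .$$
By Propositions \ref{far} and \ref{near}, the corresponding matrix fails to be
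a $\Q$-matrix exactly when $\sum\pm a_j=0$.

Now define $\M^\sharp$ by (\ref{M}), with two copies of the index $3j+2$ for
each $j\in[k]$. The copies have the same $t$ and $\varphi$, and their functions
and weights are formed from $\beta_j^+$ and $\beta_j^-$. This matrix has rank
three and size $4k+12$, and the two copies of an index have equal rows. By
Lemma \ref{equal}, it is a $\Q$-matrix exactly when all the $2^k$ matrices
above are. So, for small $\delta$ and $\eta$, it is a $\Q$-matrix exactly when
the instance has no partition. The entries of $\delta\M^\sharp$ are polynomials
in $\delta,\eta$ of bounded degree, with rational coefficients of polynomial bit
length. After clearing denominators, Lemma \ref{small} supplies suitable values
of $\delta$ and $\eta$ in polynomial time. This proves the first assertion.

For the second, put $a_{iji_3\dots i_m}=M^\sharp_{ij}$. This tensor has rank
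three, and $\A\bu^{m-1}=\M^\sharp\bx$ with $\bx=(\sum_iu_i)^{m-2}\bu$. The map
$\bu\mapsto\bx$ is a bijection of the non-negative orthant that preserves
supports. So $\A$ is a $\Q$-tensor exactly when $\M^\sharp$ is a $\Q$-matrix.
\end{proof}

\begin{rem}
For matrices of bounded rank $r$, each single problem $\LCP(\M,\bq)$ can be
solved in polynomial time, and the $\mathrm R_0$-property can be tested in
polynomial time. Indeed, by Carath\'eodory's theorem it suffices to examine
supports of size at most $r+1$. The hardness in Theorem \ref{three} thus comes
entirely from the quantifier over $\bq$.
\end{rem}

\subsection{Symmetric tensors with bounded $\Sym(\A)$}
The matrices above are not symmetric, and the symmetric case needs a different
construction. Let $S_1,\dots,S_p\subseteq[k]$ be an instance of \textsc{Exact
Cover by 3-Sets}. We use the $n=k+1+p$ variables
$\bu=(x_0,\dots,x_k,z_1,\dots,z_p)$. Put $\sigma=\sum_ax_a$,
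$s=\sigma+\sum_jz_j$, $L=3(2n)^m$ and $P_j(t)=t\prod_{b\in S_j}(t-b)^2$.
Define
$$F_1=\sum_{a<b}(a-b)^2x_ax_b,\qquad
F_2=\sum_{j<l}(j-l)^2z_jz_l+\sum_{j,a}P_j(a)x_az_j,$$
$$f=L\bigl(\sigma^{m-2}F_1+s^{m-2}F_2\bigr)-\sigma^m .$$
Let $\A$ be the symmetric tensor with $\A\bu^{m-1}=\nabla f(\bu)$.

Form a bipartite graph on the variables by joining $z_j$ to $x_a$ when
$a\in S_j\cup\{0\}$. The monomials of $F_1+F_2$ are exactly the products of two
distinct non-adjacent variables, and their coefficients are at least $1$. Note
that $\partial f/\partial z_j\ge0$ on the orthant. This derivative vanishes if
all non-zero variables other than $z_j$ are adjacent to $z_j$.

\begin{lemma}\label{cover}
If there is an exact cover, then $\A$ is not a $\Q$-tensor.
\end{lemma}
\begin{proof}
Let $J$ index an exact cover. Give $\bq$ the component $-2$ at $x_0$, $m$ at
the other $x_a$, $-1$ at $z_j$ for $j\in J$, and $1$ at the other $z_j$.
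Suppose that $\bu$ is a solution. Then $z_j=0$ for $j\notin J$.

Put $R=L(m-2)s^{m-3}F_2$, read as $0$ when $m=2$. If $F_2>0$, then some $z_j$
is positive, and $R\le\partial f/\partial z_j=1$. So $R\le1$ in all cases. If
$x_a=0$ for every $a\ge1$, then
$\partial f/\partial x_0=R-m\sigma^{m-1}\le1$, which violates the row of $x_0$.

Hence $x_a>0$ for some $a\ge1$. Complementarity gives
$$m\sigma^{m-1}\ge m+L\sigma^{m-2}(\sigma-x_a).$$
So $\sigma\ge1$ and, as $L>2m$, $x_a>\sigma/2$. In particular $a$ is unique.
For $j\in J$ with $a\notin S_j$, we have
$\partial f/\partial z_j\ge Ls^{m-2}x_a>1$, so $z_j=0$. Let $j$ be the one
member of $J$ with $a\in S_j$. Only $x_0$, $x_a$ and $z_j$ can be non-zero.
Thus $\partial f/\partial z_j=0$, which violates the row of $z_j$.
\end{proof}

The converse uses the classical deformation argument of critical point theory
\cite{Str}, which we give in the form needed here.

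\begin{lemma}\label{tree}
If $\A$ is not a $\Q$-tensor, then there is an exact cover.
\end{lemma}
\begin{proof}
Suppose that $\TCP(\A,\bq)$ has no solution. Let $J$ be the set of $j$ for
which $\bq$ is negative at $z_j$. Delete the other variables $z_j$. The smaller
problem has no solution either, because a solution would extend by zeros. Let
$\Gamma$ be the graph induced on the remaining variables, realized by vertices
and edges of the standard simplex. We show that $\Gamma$ is a tree.

Put $E(\bu)=f(\bu)+\bq^T\bu$ on the orthant. Define $r_i(\bu)=\partial_iE$ if
$u_i>0$, and $r_i(\bu)=\min(\partial_iE,0)$ if $u_i=0$.

\emph{Step 1: $\inf\|\mathbf r\|>0$.} Suppose that $\mathbf r(\bu)\to\bz$ along
a sequence. A limit point would be a solution, so $s\to\infty$. We may assume
that $\bu/s\to\bv$. Then $\bv$ solves the homogeneous problem, and $f(\bv)=0$
by Euler's identity.

If some $z_j$ is positive at $\bv$, then $\partial f/\partial z_j=0$ there, so
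all other non-zero variables are adjacent to $z_j$. Whether or not this
happens, $F_2$ vanishes at $\bv$, and so does $\partial F_2/\partial x_a$ for
each $x_a$ in the support. Suppose that $\sigma>0$ at $\bv$. Regard the numbers
$x_a/\sigma$ as a probability distribution, with mean $\bar a$ and variance
$V=F_1/\sigma^2$. We have $\partial F_1/\partial x_a=\sigma((a-\bar a)^2+V)$.
So the equations $\partial f/\partial x_a=0$ make $(a-\bar a)^2$ constant on
the support. As the $a$ are integers, $V=0$ or $V\ge1/4$. But $f(\bv)=0$ gives
$LV=1$, and $L>4$. Hence $\sigma=0$ at $\bv$, and $\bv$ is the unit vector of
some $z_j$.

Along the sequence, the derivative of $f$ in any other variable not adjacent to
$z_j$ is at least $Ls^{m-2}z_j-m\sigma^{m-1}$, which tends to infinity. These
variables are therefore eventually zero. Then $\partial f/\partial z_j=0$, and
the component of $\mathbf r$ at $z_j$ equals that of $\bq$. This is a fixed
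negative number, a contradiction.

\emph{Step 2: deformation.} Let $0<\kappa<\inf\|\mathbf r\|$. At a point $\bu$,
the vector $\mathbf e=-\mathbf r(\bu)/\|\mathbf r(\bu)\|$ satisfies
$\mathbf e^T\nabla E<-\kappa$, and $e_i\ge0$ whenever $u_i=0$. The same vector
has both properties at all nearby points of the orthant. A partition of unity
gives a locally Lipschitz vector field of norm at most $1$ with these
properties. Its forward flow exists for all time, preserves the orthant, and
decreases $E$ at rate at least $\kappa$.

Thus the flow preserves each set $\Omega=\{\bu\ge\bz:E(\bu)\le c\}$, and it
carries any compact subset of the orthant into $\Omega$ in finite time. It
follows that every continuous map $\Gamma\to\Omega$ is homotopic in $\Omega$ to
a constant: contract it in the orthant, and then apply the flow to the whole
homotopy.

\emph{Step 3: comparison with $\Gamma$.} Take $c<0$ so negative that
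$s\ge\max(1,\|\bq\|_\infty)$ on $\Omega$. For $\bu\in\Omega$ we have
$f(\bu)\le\|\bq\|_\infty s\le s^m$. Hence
$L(\sigma^{m-2}F_1+F_2)\le2$ at $\bv=\bu/s$. By the choice of $L$, two
non-adjacent coordinates of $\bv$ cannot both exceed $1/(2n)$. So the non-zero
vector with components $\max(v_i-1/(2n),0)$ is supported on a vertex or an edge
of $\Gamma$. Normalizing it gives a continuous map $\pi:\Omega\to\Gamma$.

For $\bv\in\Gamma$, we have
$E(\theta\bv)=-\theta^m\sigma(\bv)^m+\theta\bq^T\bv$. This tends to $-\infty$
uniformly as $\theta\to\infty$, because $\bq^T\bv<0$ at the points of $\Gamma$
where $\sigma=0$. So $\bv\mapsto\theta\bv$ maps $\Gamma$ into $\Omega$ for
large $\theta$. The support of $\pi(\theta\bv)$ lies in that of $\bv$. Hence
$\bv\mapsto\pi(\theta\bv)$ is homotopic to the identity of $\Gamma$ along
straight lines. By Step 2, it is also homotopic to a constant. So $\Gamma$ is a
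tree.

Since $\Gamma$ is connected, every $a\in[k]$ lies in some $S_j$ with $j\in J$.
If $a$ lay in two such sets $S_j,S_l$, then $x_0,z_j,x_a,z_l$ would form a
cycle. Thus $J$ indexes an exact cover.
\end{proof}

\begin{theorem}\label{sym}
For every fixed $m\ge2$, it is \textup{coNP}-hard to decide whether a symmetric
tensor of order $m$ with $\Sym(\A)\le20(m+1)$ is a $\Q$-tensor, even when its
entries are integers bounded by a polynomial in the dimension. For symmetric
matrices of rank at most $17$, the problem is strongly \textup{coNP}-complete.
\end{theorem}
\begin{proof}
Lemmas \ref{cover} and \ref{tree} give the reduction, and the entries of
$m!\,\A$ are integers bounded by a polynomial in $n$. It remains to bound the
rank. Put $X_d=\sum_aa^dx_a$ and $Z_d=\sum_jj^dz_j$, and define linear forms
$Y_d$ by $\sum_jz_jP_j(t)=\sum_{d=1}^7Y_dt^d$. Then
$$LF_1-\sigma^2=L(X_0X_2-X_1^2)-X_0^2,\qquad
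F_2=Z_0Z_2-Z_1^2+\sum_{d=1}^7X_dY_d.$$
These are linear combinations of at most $3$ and $17$ squares of linear forms.
So $f$ is a linear combination of at most $20$ products
$\ell_1^{m-2}\ell_2^2$ of linear forms. Each product is a linear combination of
the $m+1$ powers $(\ell_1+i\ell_2)^m$, $0\le i\le m$. This gives
$\Sym(\A)\le20(m+1)$. Since $Y_7=Z_0$, only $17$ linear forms occur, so the rank
is at most $17$ when $m=2$. Lemma \ref{cert} completes the proof.
\end{proof}

\section{Conclusion}
In every order, $\Q$-tensors of rank at most two can be recognized in
polynomial time, and recognition is coNP-hard from rank three on. So, unless
$\mathrm P=\mathrm{NP}$, the rank one criterion of \cite{SST} has an
efficiently checkable extension to rank two and to no higher rank. Under the
same assumption, the criterion of \cite{SP} cannot be extended efficiently to
all fixed symmetric ranks.

Two questions remain. The bounds in Theorem \ref{sym} are probably far from
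sharp, and we do not know the least symmetric rank at which hardness begins.
Also, the reduction in Theorem \ref{three} uses entries of exponential size.
We do not know whether rank three is hard for small integer entries.

\end{document}
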